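# WHEN SHORTEST PATHS THROUGH THE CENTER OF MASS DETERMINE A GENERIC EUCLIDEAN GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Join every vertex of a straight-line graph to its center of mass and measure shortest paths. This metric was proposed for molecular graphs as an input to the Simplexwise Centered Distribution (SCD), with a claim of completeness. We find exactly when it determines a generic graph on $m\ge7$ vertices in $\mathbb R^3$. The graph must have at most two degrees of freedom as a generic framework in the *plane*, and deleting at most one vertex must not split it into two parts with at least two vertices each. For $n\ge3$ and $m\ge2n+1$, a generic graph in $\mathbb R^n$ that is determined by this metric has at least $(n-1)m-\binom n2-(n-1)$ edges. This bound is sharp, and all the orientation signs stored in SCD lower it by exactly one edge. In particular, a generic molecular graph with at least seven atoms, four of them terminal, shares its path-based SCD with a continuum of non-isometric graphs.

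## 1 MOTIVATIONS FOR PATH METRICS ON CENTERED GRAPHS

A *Euclidean graph* $G\subset\mathbb R^n$ has $m$ distinct unordered vertices and straight edges that meet only at common endpoints. Translate the center of mass of the vertices to the origin $0$. Join $0$ to every vertex and give each edge its Euclidean length. The *centered path metric* $d_G$ is the shortest-path distance in this enlarged graph, considered up to relabeling of the vertices, with $0$ marked.

This metric appears in section 4 of the anonymous manuscript *Complete and continuous representations of Euclidean graphs*, cited below as CCR. It serves there as an input to the invariant $\mathrm{SCD}(G)$. For each set $A$ of $n-1$ vertices, SCD stores the distances within $A\cup\{0\}$. For each further vertex $q$, it stores the distances from $q$ to $A\cup\{0\}$ and the sign of the determinant formed by $A$ and $q$. Labels are then forgotten. Throughout this paper, SCD is built from $d_G$.

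Theorem 4.4(a) of CCR asserts that SCD is complete, and $d_G$ is among the distances listed just before that theorem. However, the proof treats stored distances as radii of Euclidean spheres. A path length need not be a Euclidean distance, so it remains to find out how much geometry $d_G$ retains.

**Problem 1.1.** *Answer the following for a generic Euclidean graph $G\subset\mathbb R^n$, using only its underlying abstract graph.*

***(a) Completeness:*** *is every Euclidean graph with the same metric $d_G$ isometric to $G$?*

***(b) Finiteness:*** *do only finitely many isometry classes share this metric?*

***(c) Sparsity:*** *how few edges can $G$ have if it is determined by $d_G$, or by $\mathrm{SCD}(G)$?*

***(d) Computability:*** *can (a) and (b) be decided in polynomial time?*

We solve all of Problem 1.1 for $n=3$ and $m\ge7$, and part (c) for all $n\ge3$ and $m\ge2n+1$. Section 2 reviews past work. Section 3 gives the bounds in any dimension, section 4 gives the classification in $\mathbb R^3$, and section 5 applies it to molecules. Appendices A and B contain the proofs.

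## 2 PAST WORK ON COMPLETE INVARIANTS AND RIGID FRAMEWORKS

Widdowson & Kurlin (2023) introduced SCD for point clouds with Euclidean distances. That setting is unaffected by our results.

Reconstruction from edge lengths is the subject of rigidity theory. Generic local rigidity is a rank condition (Asimow & Roth, 1978), which has a combinatorial description in the plane (Pollaczek-Geiringer, 1927; Laman, 1970). Hendrickson (1992) found necessary conditions for generic global rigidity, and Jackson & Jordán (2005) proved them sufficient in the plane. Connelly (2005) and Gortler et al. (2010) gave an algebraic criterion in all dimensions.

The closest results concern *coning*, which joins one new vertex to all old ones. Coning transfers generic rigidity (Whiteley, 1983) and generic global rigidity (Connelly & Whiteley, 2010) from $\mathbb R^{n-1}$ to $\mathbb R^n$. The cone over a graph on $m\ge4$ vertices is therefore globally rigid in $\mathbb R^3$ exactly when the graph is 3-connected and redundantly rigid in the plane. This needs at least $2m-2$ edges. Here the apex is tied to the center of mass, a constraint involving all vertices at once. Theorem 4.1 shows that neither 3-connectivity nor redundancy in the plane is then needed.

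Other constraints have been studied by Cruickshank et al. (2018) for vertices confined to affine subspaces, by Dewar et al. (2024) for dilations, and by Cruickshank et al. (2026) for symmetry. We know of no earlier classification for the center-of-mass constraint.

We borrow the Gram-matrix formulation from Singer & Cucuringu (2010), and the use of parity from Hendrickson (1992) and Gortler et al. (2010). Differentiating a kernel, as in Lemma A.2(a), is a standard idea for locally linearly dependent operators (Brešar & Šemrl, 1999). Our main step is to vary the masses of the vertices. When the graph has few degrees of freedom, this forces two competing realizations to share a coordinate, which lowers the dimension of the problem.

## 3 SHARP LOWER BOUNDS FOR GENERIC GRAPHS IN ANY DIMENSION

Let $\Gamma=(V,E)$ be an abstract graph with $m$ vertices. **From now on, $n\ge2$ and $m\ge2n+1$.** A *configuration* is an $n\times m$ matrix $p$ with columns $p_v$. Write $\mathbf 1$ for the all-ones vector.

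**Definition 3.1** (central rigidity). A configuration is *centered* if $p\mathbf 1=0$. A centered configuration is *generic* if the coordinates of some (hence any) $m-1$ columns are algebraically independent over $\mathbb Q$. Almost all centered configurations are generic.

Let $\mu(p)$ list the products $p_v\cdot p_w$ for $v=w$ and for $vw\in E$. Configurations $p,p'$ are *equivalent* if $\mu(p)=\mu(p')$, and *congruent* if they differ by an element of $\mathrm O(n)$. A centered $p$ is *centrally rigid* if its centered equivalents form finitely many congruence classes. It is *centrally globally rigid* if they form one class.

**Definition 3.2** (freedom and splits). Let $\rho$ be the rank of the rigidity matrix of $\Gamma$ at a generic placement in $\mathbb R^{n-1}$. The *freedom* of $\Gamma$ is
$$f=f(\Gamma)=(n-1)m-\binom n2-\rho .$$
So $f=0$ means that $\Gamma$ is generically rigid in $\mathbb R^{n-1}$.

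A *$k$-split* is a partition $V=V_1\sqcup S\sqcup V_2$ with $|S|\le k$, $|V_1|\ge2$, $|V_2|\ge2$, and no edges between $V_1$ and $V_2$.

An invariant *determines* $G$ if all Euclidean graphs with the same value are isometric to $G$.

**Proposition 3.3** (from path metrics to frameworks). *Let $n\ge3$, and let $G$ be a Euclidean graph with a generic configuration $p$.*

***(a)*** *The metric $d_G$ determines $G$ if and only if $p$ is centrally globally rigid. In that case, $\mathrm{SCD}(G)$ determines $G$ even up to rigid motion.*

***(b)*** *If $p$ is centrally rigid, only finitely many isometry classes share $d_G$ or $\mathrm{SCD}(G)$. Otherwise, a continuum of isometry classes shares both.*

**Theorem 3.4** (obstructions and sufficient conditions). *Let $p$ be any generic configuration of $\Gamma$ in $\mathbb R^n$.*

***(a)*** *If $f>n$, then $p$ is not centrally rigid.*

***(b)*** *If $f\ge n$ or $\Gamma$ has an $(n-2)$-split, then $p$ is not centrally globally rigid.*

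***(c)*** *If $f\le1$, then $p$ is centrally rigid. It is centrally globally rigid unless $\Gamma$ has an $(n-2)$-split.*

***(d)*** *Let $\Gamma$ consist of a graph $\Gamma_0$ and an isolated vertex. If $f(\Gamma_0)=0$, then $p$ is centrally globally rigid. If $f(\Gamma_0)=1$, then $p$ is centrally rigid.*

Rigid graphs in $\mathbb R^{n-1}$ are $(n-1)$-connected. So part (c) turns *local* rigidity in $\mathbb R^{n-1}$ into central *global* rigidity in $\mathbb R^n$. For $n=2$, the number of components is $f+1$, and parts (b,c) completely classify generic central global rigidity.

**Theorem 3.5** (minimum numbers of edges). *Let $n\ge3$ and $N=(n-1)m-\binom n2$. Among generic Euclidean graphs on $m$ vertices in $\mathbb R^n$, the minimum number of edges is*

***(a)*** *exactly $N-(n-1)$ for graphs determined by $d_G$;*

***(b)*** *exactly $N-n$ for graphs determined by $\mathrm{SCD}(G)$.*

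**Example 3.6** (further obstructions for $n\ge4$). Join two complete graphs, each on $n^2$ vertices, by $\binom{n-1}2$ disjoint edges. For $n\ge4$, this graph has $f=n-1$ and no $(n-2)$-split, but no generic configuration is centrally globally rigid.

## 4 A COMPLETE CLASSIFICATION OF GENERIC GRAPHS IN THREE DIMENSIONS

For $n=3$, the obstructions in Theorem 3.4(b) are the only ones. Here $f=2m-3-\rho$. By the theorem of Pollaczek-Geiringer and Laman, $\rho$ is the largest size of an edge set in which any $k\ge2$ vertices span at most $2k-3$ edges.

**Theorem 4.1** (completeness and finiteness in $\mathbb R^3$). *Let $G\subset\mathbb R^3$ be a generic Euclidean graph on $m\ge7$ vertices with the underlying graph $\Gamma$.*

***(a)*** *The metric $d_G$ determines $G$ if and only if $f\le2$ and $\Gamma$ has no 1-split.*

***(b)*** *Only finitely many isometry classes share $d_G$ if and only if $f\le3$, the graph $\Gamma$ has no 0-split, and deleting any one vertex leaves at most three components. The same criterion holds for $\mathrm{SCD}(G)$.*

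***(c)*** *Both criteria can be checked in polynomial time in $m$.*

**Example 4.2** (attaching leaves). Take a graph on at least five vertices that is generically rigid in the plane. Attach leaves to it, and place the result generically in $\mathbb R^3$.

| Leaves attached | $f$ | Isometry classes sharing $d_G$ |
|---|---|---|
| two, at different vertices | 2 | one |
| two, at the same vertex | 2 | finitely many, at least two |
| three, at different vertices | 3 | finitely many, at least two |
| four | 4 | a continuum |

## 5 CONSEQUENCES FOR MOLECULES AND A DISCUSSION OF LIMITATIONS

**Corollary 5.1** (terminal atoms). *A generic Euclidean graph in $\mathbb R^3$ with $m\ge7$ vertices, at least four of degree one, shares its SCD with a continuum of non-isometric Euclidean graphs.*

Indeed, $\rho\le2(m-4)-3+4$, so $f\ge4$. The corollary covers every generic placement of a molecular graph with at least seven atoms, four of which are singly bonded hydrogens.

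The failure also occurs in symmetric conformations. Take ethane with both methyl groups threefold symmetric about the carbon axis, and twist one group. The center of mass, the distances to it, and all bond lengths stay fixed. Each determinant in SCD is a trigonometric polynomial in the angle of twist, so it vanishes identically or only finitely often per turn. Hence a whole interval of non-isometric conformations has one SCD.

Thus Theorem 4.4(a) of CCR is false for the centered path metric. By Theorem 3.5, no other invariant computed from this metric and these signs can determine a generic graph in $\mathbb R^3$ with fewer than $2m-6$ edges.

Our classification concerns generic graphs with $m\ge2n+1$. We make no claim about the signed Euclidean distance, which CCR offers as an alternative input. When finitely many classes share $d_G$, we do not classify when the signs separate them. For $n\ge4$, a classification of the range $2\le f\le n-1$ is left open.

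## REFERENCES

Anonymous (CCR). Complete and continuous representations of Euclidean graphs. Manuscript under double-blind review.

L. Asimow and B. Roth. The rigidity of graphs. *Trans. Amer. Math. Soc.*, 245, 1978.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

M. Brešar and P. Šemrl. On locally linearly dependent operators and derivations. *Trans. Amer. Math. Soc.*, 351, 1999.

R. Connelly. Generic global rigidity. *Discrete Comput. Geom.*, 33, 2005.

R. Connelly and W. Whiteley. Global rigidity: the effect of coning. *Discrete Comput. Geom.*, 43, 2010.

J. Cruickshank, H. Guler, B. Jackson, and A. Nixon. Rigidity of linearly-constrained frameworks. arXiv:1804.00411, 2018.

J. Cruickshank, C. Király, B. Schulze, and S. Tanigawa. On unique realisations of graphs under symmetry constraints. arXiv:2611.32559, 2026.

S. Dewar, A. Nixon, and A. Sainsbury. Rigid frameworks with dilation constraints. arXiv:2402.14093, 2024.

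S. Gortler, A. Healy, and D. Thurston. Characterizing generic global rigidity. *Amer. J. Math.*, 132, 2010.

B. Hendrickson. Conditions for unique graph realizations. *SIAM J. Comput.*, 21, 1992.

B. Jackson and T. Jordán. Connected rigidity matroids and unique realizations of graphs. *J. Combin. Theory B*, 94, 2005.

D. Jacobs and B. Hendrickson. An algorithm for two-dimensional rigidity percolation: the pebble game. *J. Comput. Phys.*, 137, 1997.

G. Laman. On graphs and rigidity of plane skeletal structures. *J. Engrg. Math.*, 4, 1970.

H. Pollaczek-Geiringer. Über die Gliederung ebener Fachwerke. *ZAMM*, 7, 1927.

A. Singer and M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.*, 31, 2010.

T.-S. Tay. Rigidity of multi-graphs I: linking rigid bodies in $n$-space. *J. Combin. Theory B*, 36, 1984.

W. Whiteley. Cones, infinity and 1-story buildings. *Structural Topology*, 8, 1983.

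D. Widdowson and V. Kurlin. Recognizing rigid patterns of unlabeled point clouds by complete and continuous isometry invariants with no false negatives and no false positives. *CVPR*, 2023.

## A PROOFS OF THE RESULTS FROM SECTION 3 IN ANY DIMENSION

Let $\mathcal C_n\cong\mathbb R^{n(m-1)}$ be the space of centered configurations, and put $D=n(m-1)-\binom n2$. For $W\subset V$, write $s(W)=\sum_{v\in W}p_v$.

We use standard facts about semialgebraic sets (Bochnak et al., 1998). A semialgebraic subset of $\mathcal C_n$ defined over $\mathbb Q$ contains a neighborhood of each of its generic points. Semialgebraic surjections have semialgebraic sections, and semialgebraic maps on open sets are smooth on a dense open subset. We also use the following consequence of genericity.

(G) If $x_1,\dots,x_k\in\mathbb Q^V$ and $\mathbf 1$ are linearly independent, then the vectors $px_1,\dots,px_k$ have algebraically independent coordinates. In particular, any $n$ or fewer of them are linearly independent.

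A *flex* of $p$ is a matrix $\dot p$ with $d\mu_p(\dot p)=0$. It is *centered* if $\dot p\mathbf 1=0$, and *trivial* if $\dot p=Kp$ for a skew-symmetric $K$. Trivial flexes of a centered configuration are centered. For generic $p$, let $g$ be the dimension of the space of centered flexes modulo trivial ones. It depends only on $\Gamma$ and $n$, and $\mu|_{\mathcal C_n}$ has rank $D-g$ near $p$.

Two operations act on flexes. An invertible linear map $p\mapsto Ap$ acts by $\dot p\mapsto A^{-T}\dot p$, which preserves centeredness and triviality. Rescaling the columns of $p$ by nonzero numbers rescales the columns of its flexes by the same numbers.

**Lemma A.1** (generic fibers). *Let $p$ be generic.*

***(a)*** *The flexes of $p$ modulo trivial ones form a space of dimension $f$. Hence $f-n\le g\le f$.*

***(b)*** *If $g>0$, every neighborhood of $p$ contains a continuum of non-congruent centered equivalents.*

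***(c)*** *If $g=0$, every centered equivalent of $p$ is congruent to a generic configuration, and $p$ is centrally rigid.*

*Proof.* (a) The coning theorem of Whiteley (1983) says that the cone over $\Gamma$ has generic rank $m+\rho$ in $\mathbb R^n$. So the maximum rank of $d\mu$ on all configurations is $nm-\binom n2-f$. Almost every configuration has a kernel vector without zero entries, and rescaling by this vector makes it centered. Hence the maximum is attained on $\mathcal C_n$, and therefore at $p$. Centeredness imposes $n$ linear conditions on a flex.

(b) This follows from the constant rank theorem.

(c) The entries of $\mu(p)$ have transcendence degree $D$ over $\mathbb Q$. Put a centered equivalent $p'$ into upper triangular form by an orthogonal map. Then $\mu(p')$ is a polynomial in the $D$ remaining coordinates of the first $m-1$ columns, so these coordinates are algebraically independent. A further generic rotation makes $p'$ generic. Since $g=0$, each congruence class in the fiber is isolated. The fiber is compact, so there are finitely many classes. □

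*Proof of Proposition 3.3.* We have $d_G(0,v)=|p_v|$, and these radii are distinct. They label the vertices of any graph $G'$ with the same metric. They also label the rows and columns in SCD. So equality of SCDs is equivalent to equality of the labeled metrics and of the signs of all labeled $n\times n$ determinants.

No three of the points $0,p_v$ are collinear. Hence every edge $vw$ of $G$ satisfies
$$|p_v-p_w|=d_G(v,w)<d_G(v,x)+d_G(x,w)\quad\text{for all }x\in(V\cup\{0\})\setminus\{v,w\}.$$
A shortest path from $v$ to $w$ in $G'$ therefore has no intermediate node. So $vw$ is an edge of $G'$ with the same length, and the configuration $p'$ of $G'$ is a centered equivalent of $p$. If $p'$ is congruent to $p$, the same argument with the roles exchanged shows that the edge sets agree. Equal signs then force the congruence to preserve orientation. This proves that central global rigidity suffices in (a), and proves the finite case of (b).

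Conversely, any centered equivalent $p'$ with non-crossing edges gives the same metric. If $p'$ is not congruent to $p$, the two graphs are not isometric, because an isometry must respect the radii. If $g=0$, any four points of $p'$ are affinely independent by Lemma A.1(c), so its edges do not cross. If $g>0$, take $p'$ close to $p$ by Lemma A.1(b). Then its edges do not cross and all signs are unchanged. □

The next two lemmas rest on the same dimension count. Our assumption $m\ge2n+1$ is equivalent to
$$(n-1)(m-1)+2n-1<n(m-1).\tag{1}$$
On $\mathcal C_{n-1}$, both the rank of $d\mu$ and the dimension of the image of $\mu$ are at most
$$D'=(n-1)(m-1)-\tbinom{n-1}2=D-(m-n).$$
If we divide the rows of a configuration as $p=(t,y)$, then $\mu(p)=\mu(t)+\mu(y)$.

**Lemma A.2** (flexes parallel to a hyperplane). *Let $p$ be generic and $g>0$. Let $H=\{\dot p\mathbf 1:\dot p\text{ is a flex of }p\}\subset\mathbb R^n$, so that $\dim H=f-g$.*

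***(a)*** *Every centered flex maps $\ker p$ into $H$.*

***(b)*** *For each unit vector $c\perp H$, some nontrivial centered flex satisfies $c^T\dot p=0$.*

***(c)*** *We have $f\ge2$.*

*Proof.* (a) Let $F$ be the space of flexes of $p$. For $r\in\ker p$ close to $\mathbf 1$, the configuration $p\,\mathrm{diag}(r)$ is centered and close to $p$. Its centered flexes correspond to the kernel of the map $F\to\mathbb R^n$, $\dot p\mapsto\dot pr$. So this kernel has constant dimension, and any centered flex $\dot p$ extends to a smooth family $\dot p(r)\in F$ with $\dot p(r)r=0$. Differentiating at $\mathbf 1$ along $x\in\ker p$ gives $\dot px\in H$.

(b) By (a), every centered flex satisfies $c^T\dot p=a^Tp$ for a unique vector $a$. The number $\lambda=a\cdot c$ is linear in $\dot p$ and vanishes on trivial flexes. By adding a trivial flex, we can arrange that $a=\lambda c$. It suffices to find a nontrivial centered flex with $\lambda=0$. This is immediate if $g\ge2$.

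Suppose that $g=1$ and $\lambda\ne0$. Take $c$ as the first coordinate direction, so that $p=(t,y)$ and $\dot p=(\lambda t,\dot y)$. The flex equation gives
$$\mu(t)\in T_y,\qquad\text{where }T_y=d\mu_y(\mathcal C_{n-1}).$$
Let $P\subset\mathcal C_1\times\mathcal C_{n-1}$ consist of all pairs $(t,y)$ that satisfy this inclusion and at which $\mu|_{\mathcal C_n}$ has rank $D-1$. For fixed $y$, the map $t\mapsto\mu(t)\bmod T_y$ has rank at least $D-1-D'=m-n-1$ at such pairs. So the possible $t$ form a set of dimension at most $n$, and $\dim P\le(n-1)(m-1)+n$.

The choice of $c$ adds $n-1$ parameters. By (1), the point $p$ lies in a semialgebraic set over $\mathbb Q$ with empty interior. This contradicts genericity.

(c) Otherwise $f=g=1$ and $H=0$. By (a), a nontrivial centered flex has the form $Ap$, and it is unique up to scaling and trivial flexes. By (b), $c^TAc=0$ for every $c$. Hence $A$ is skew-symmetric, a contradiction. □

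**Lemma A.3** (shared coordinates). *Let $g=0$, let $p$ be generic, and let $p'$ be a centered equivalent. Put $j=\dim p'(\ker p)$.*

***(a)*** *If $c^Tp=c'^Tp'$, then $|c|=|c'|$. Consequently, after orthogonal maps, $p=(t,y)$ and $p'=(t,y')$, where $t$ has $n-j$ rows.*

***(b)*** *If $j=0$, then $p,p'$ are congruent. If $j=1$, then $\Gamma$ has an $(n-2)$-split.*

*Proof.* (a) By Lemma A.1(c), the roles of $p,p'$ are symmetric. Suppose that $1=|c|<|c'|$ and put $\lambda=1/|c'|$. In suitable coordinates, $p=(t,y)$ and $p'=(\lambda t,y')$ for one row $t$. The configuration $q=(\sqrt{1-\lambda^2}\,t,y)$ satisfies $\mu(q)=\mu(y')$. It is an invertible linear image of $p$, so $\mu|_{\mathcal C_n}$ has rank $D$ at $q$.

Let $Q$ consist of all points of $\mathcal C_n$ where this rank is $D$ and the value of $\mu$ lies in $\mu(\mathcal C_{n-1})$. The fibers of $\mu|_Q$ have dimension at most $\binom n2$. Hence
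$$\dim Q\le D'+\tbinom n2=(n-1)(m-1)+n-1.$$
We recover $p$ from a point of $Q$ by stretching along a line, which adds $n$ parameters. By (1), this contradicts genericity.

The row spaces of $p,p'$ meet in dimension $n-j$. So $c\mapsto c'$ is a linear isometry between two subspaces of that dimension. Choosing corresponding orthonormal bases gives the last assertion.

(b) The case $j=0$ follows from (a). If $j=1$, then $y,y'$ are single rows with $\mu(y)=\mu(y')$ and $y'\ne\pm y$. Partition $V$ into
$$V_1=\{v:y'_v=y_v\ne0\},\qquad S=\{v:y_v=0\},\qquad V_2=\{v:y'_v=-y_v\ne0\}.$$
Both $V_i$ are non-empty, and no edge joins them. Since $y,y'$ are centered, $y$ sums to zero over each $V_i$. Hence $|V_i|\ge2$. The vector $s(V_1)$ and all $p_v$ with $v\in S$ lie in one linear hyperplane. By (G), $|S|\le n-2$. □

**Lemma A.4** (variation of masses). *Let $g=0$, and suppose that some generic configuration is not centrally globally rigid. Then there are a generic $p$, an integer $1\le j\le f$, and a smooth semialgebraic family $u(r)$, defined for $r\in\ker p$ near $\mathbf 1$, with these properties.*

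***(a)*** *We have $\mu(u(r))=\mu(p)$, $\;u(r)r=0$, and $\dim u(r)(\ker p)=j$.*

***(b)*** *After orthogonal maps, $p$ and $u(r)$ have $n-j$ identical rows.*

***(c)*** *The Gram matrices $u(r)^Tu(r)$ form a set of dimension at least $j$.*

*Proof.* Consider the centered configurations that have a non-congruent centered equivalent, and whose centered equivalents all have rank $n$ and satisfy Lemma A.3(a). This set is semialgebraic over $\mathbb Q$ and contains a generic point, so it has interior. On a smaller open set, choose a non-congruent centered equivalent $p'(p)$ smoothly and semialgebraically, with $j=\dim p'(\ker p)$ constant. Fix a generic $p$ in this set. Lemma A.3(b) gives $j\ge1$. Define
$$u(r)=p'\big(p\,\mathrm{diag}(r)\big)\,\mathrm{diag}(r)^{-1}.$$
Rescaling the columns of both members of a pair preserves equivalence and shared rows. This proves (a) and (b).

For $x\in\ker p$, the derivative $\dot u_x$ at $r=\mathbf 1$ is a flex of $p'=u(\mathbf 1)$. Differentiating $u(r)r=0$ gives
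$$\dot u_x\mathbf 1=-p'x .$$
Trivial flexes of $p'$ annihilate $\mathbf 1$. So the flexes $\dot u_x$ span at least $j$ dimensions modulo trivial ones, and Lemma A.1(a,c) gives $j\le f$. At a configuration of rank $n$, the kernel of the derivative of the Gram map consists exactly of the trivial flexes. This proves (c). □

*Proof of Theorem 3.4.* (a) Apply Lemma A.1(a,b).

(b) Suppose that $\Gamma$ has an $(n-2)$-split, and choose $a\in V_1$, $b\in V_2$. By (G), some linear hyperplane contains $s(V_1)$ and all $p_v$ for $v\in S$, but contains neither $p_a$ nor $p_b$. Reflect $V_1$ in it. The result is centered and equivalent to $p$, while $p_a\cdot p_b$ has changed.

Now let $f\ge n$. By Lemma A.1, we may assume that $g=0$ and $f=n$. Then the maximum rank of $\mu$ on *all* configurations is $D$, which is also the transcendence degree of $\mu(p)$.

Let $Y$ be the compact set of all equivalents of $p$, centered or not. The configurations where $d\mu$ has rank below $D$ have an image of dimension below $D$. So do the configurations of rank below $n$, because $(n-1)m-\binom{n-1}2<D$. Both images are defined over $\mathbb Q$, so they miss $\mu(p)$. Hence $Y$ is a closed manifold with a free action of $\mathrm O(n)$, and $Y/\mathrm O(n)$ has dimension $n$.

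The map $u\mapsto u\mathbf 1$ defines a section of the rank-$n$ bundle $Y\times_{\mathrm O(n)}\mathbb R^n$. Its zeros are the classes of centered equivalents. They are transverse by Lemma A.1(c), because $g=0$. For a fixed vertex $v$, the section $u\mapsto u_v$ has no zeros. The number of zeros modulo 2 is the same for all transverse sections, so the class of $p$ is not the only zero.

(c) Lemma A.2(c) gives $g=0$. If $p$ is not centrally globally rigid, Lemma A.4 gives a pair with $j=1$. Lemma A.3(b) then gives an $(n-2)$-split.

(d) Write the restriction of $p$ to $\Gamma_0$ as $u\,\mathrm{diag}(r)$, where $u$ has unit columns and $r$ lists the radii. The entries of $r$ are algebraically independent over the field $\mathbb Q(u)$. With $X=u^Tu$, the squared radius of the isolated vertex is $r^TXr$.

If $f(\Gamma_0)=0$, the equivalents of $u$ have finitely many Gram matrices $X'$, by the argument of Lemma A.1(c) without centering. Their entries are therefore algebraic over $\mathbb Q(u)$. So $r^TX'r=r^TXr$ forces $X'=X$. Centering then locates the isolated vertex.

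If $f(\Gamma_0)=1$, a nontrivial flex of $u$ can be chosen over $\mathbb Q(u)$. Its Gram derivative $\dot X$ is nonzero, so $r^T\dot Xr\ne0$. Hence every centered flex of $p$ is trivial on $\Gamma_0$. By centering, it is trivial everywhere. □

*Proof of Theorem 3.5.* We have $|E|\ge\rho=N-f$. Proposition 3.3 and Theorem 3.4(a,b) give both lower bounds.

Construct $\Gamma_k$ on $k$ vertices from $K_{n-1}$ by repeatedly adding a vertex joined to $n-1$ earlier ones. It is generically rigid in $\mathbb R^{n-1}$ and has $(n-1)k-\binom n2$ edges. By Theorem 3.4(d), $\Gamma_{m-1}$ with an isolated vertex attains (a).

For (b), take $\Gamma_{m-2}$, a vertex $a$ joined to $w_1,\dots,w_{n-2}\in\Gamma_{m-2}$, and an isolated vertex $z$. This graph has $N-n$ edges. A vector is determined by its length, its products with $n-1$ independent vectors, and the sign of its determinant with them. So SCD recovers $\Gamma_{m-2}$ up to rotation, one vertex at a time, and hence recovers the sum $s$ of its vectors.

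The equation $|p_z|=|s+p_a|$ gives $p_a\cdot s$. The remaining sign is supplied by
$$\det(p_{w_1},\dots,p_{w_{n-2}},p_a,p_z)=-\det(p_{w_1},\dots,p_{w_{n-2}},p_a,s).$$
This determines $p_a$ and then $p_z$. The edge set is recovered as in Proposition 3.3. □

*Proof of Example 3.6.* Two rigid bodies in $\mathbb R^{n-1}$ joined by $b\le\binom n2$ disjoint generic bars have $\binom n2-b$ relative degrees of freedom (Tay, 1984). Here $b=\binom{n-1}2\ge n-1$, so $f=n-1$ and the graph is $(n-1)$-connected.

We may assume that $g=0$. Let $W$ be one of the two cliques, and move it by the group $\mathrm{SO}(n-1)$ of rotations fixing $s(W)$. Both cliques span $\mathbb R^n$, so this gives pairwise non-congruent centered configurations. The products along the joining edges define a map from this closed $b$-manifold to $\mathbb R^b$. Its value at $p$ is regular by Lemma A.1(c). The map is not onto, so this value has an even number of preimages. □

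## B PROOFS OF THE RESULTS FROM SECTION 4 IN THREE DIMENSIONS

By Proposition 3.3, it suffices to characterize central rigidity and central global rigidity. We use two simple observations. A graph on at least six vertices with three or more components has a 0-split. Hence a disconnected $\Gamma$ without a 0-split consists of a connected graph $\Gamma_0$ and an isolated vertex, with $f(\Gamma_0)=f-2$. Theorem 3.4(d) proves sufficiency for such graphs in both (a) and (b).

*Proof of Theorem 4.1(b).* **Necessity.** Theorem 3.4(a) gives $f\le3$. For a 0-split, rotating $V_1$ about $s(V_1)$ gives a nontrivial centered flex.

Suppose that $\Gamma-w$ has components $V_1,\dots,V_k$ with $k\ge4$. Rotate each $V_i$ about $p_w$ with an angular velocity $\omega_i$. Centeredness means that $\sum_i\omega_i\,p_w\times s(V_i)=0$, which imposes at most two linear conditions. So there is a non-constant solution, and it is a nontrivial flex.

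**Sufficiency.** Let $\Gamma$ be connected, and suppose that $g>0$. Since $f-g\le2$, Lemma A.2(b) gives a unit vector $c$ and a nontrivial centered flex with all velocities orthogonal to $c$. For each $p_v$ not parallel to $c$, we have $\dot p_v=\omega_v\,c\times p_v$ for some $\omega_v$. An edge between two such vertices gives
$$(\omega_v-\omega_w)\det(c,p_v,p_w)=0.\tag{2}$$

*Case 1: $c$ is parallel to some $p_w$.* By (2), $\omega$ has a constant value $\omega_i$ on each component $V_i$ of $\Gamma-w$. There are at most three components.

The velocity $\dot p_w$ is orthogonal to $p_w$ and to the vectors of all neighbors of $w$. So it vanishes if $\deg w\ge2$. If $\deg w=1$, there is one component, and centering gives $\dot p_w=-\omega_1\,c\times s(V_1)=0$.

Centering now makes $\sum_i\omega_is(V_i)$ a multiple of $p_w=-\sum_is(V_i)$. The vectors $s(V_i)$ are independent by (G). Hence all $\omega_i$ agree and the flex is trivial, a contradiction.

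*Case 2: $c$ is parallel to no $p_v$.* Let $E_0$ consist of the edges $vw$ with $\det(c,p_v,p_w)=0$. Two such edges cannot share a vertex, since their planes would meet only along the vector of that vertex. Three disjoint edges span planes without a common line, by (G) and $m\ge7$. So $E_0$ is a matching with at most two edges.

By (2), $\omega$ is constant on each component of $\Gamma-E_0$. Since the flex is nontrivial, $\omega$ is not constant on $V$. So there are two or three components.

Suppose that there are two, $V_1$ and $V_2$. Centering makes $c$ parallel to $s(V_1)=-s(V_2)$, so neither component is a single vertex. Some edge $ab\in E_0$ joins them, and then $\det(s(V_1),p_a,p_b)=0$. This contradicts (G).

Suppose that there are three. Name them so that $E_0=\{ab,a'b'\}$ with $a\in V_1$, $b,b'\in V_2$, and $a'\in V_3$. Centering puts $c$ in the span of $s(V_1)$ and $s(V_3)$. Therefore
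$$\det\big(p_a\times p_b,\ p_{a'}\times p_{b'},\ s(V_1)\times s(V_3)\big)=0.$$
This polynomial is not identically zero on $\mathcal C_3$. It equals $-1$ when $p_a,p_{a'},p_b$ are the standard basis vectors, $p_{b'}=-(1,1,1)$, and all other columns vanish. This contradicts genericity. □

*Proof of Theorem 4.1(a).* Necessity is Theorem 3.4(b). For sufficiency, let $\Gamma$ be connected, with $f\le2$ and no 1-split. Deleting a vertex leaves at most two components, so $g=0$ by part (b).

**Step 1: the structure of $\Gamma$.** There are at most two leaves, since three leaves would give $\rho\le2(m-3)-3+3$ and $f\ge3$. Deleting the leaves gives a connected graph $\Gamma_0$ on at least five vertices. If $w$ were a cut vertex of $\Gamma_0$, two components of $\Gamma-w$ would contain non-leaves. Each would have at least two vertices, giving a 1-split. Hence $\Gamma_0$ is 2-connected.

Suppose that some generic configuration is not centrally globally rigid. Take $p$, $j$ and $u(r)$ from Lemma A.4. Lemma A.3(b) excludes $j=1$, so $j=2$.

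**Step 2: equivalents with a shared coordinate.** For $c\in S^2$, let $\mathcal A_c$ be the set of Gram matrices of all configurations $u$, not necessarily centered, such that
$$\mu(u)=\mu(p)\quad\text{and}\quad c^Tu=c^Tp.$$
By Lemma A.4(b), the Gram matrix of each $u(r)$ belongs to some $\mathcal A_c$.

Project $p$ and such a configuration $u$ to the plane $c^\perp$. The projections are equivalent, so corresponding vectors have equal lengths. Let $\theta_v,\theta'_v$ be their polar angles when they are nonzero. Each edge between such vertices satisfies
$$\theta'_v-\theta'_w\equiv\epsilon_{vw}(\theta_v-\theta_w)\pmod{2\pi},\qquad\epsilon_{vw}\in\{\pm1\}.\tag{3}$$
If $c$ is parallel to no $p_v$, connectivity shows that $\mathcal A_c$ is finite. If $c$ is parallel to $p_w$, then $\Gamma-w$ has at most two components. Only their relative rotation can vary continuously, so $\dim\mathcal A_c\le1$.

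**Step 3: avoiding exceptional directions.** Let $\Sigma\subset S^2$ contain the directions $\pm p_v/|p_v|$ and all directions $c$ that satisfy a relation
$$\sum_vk_v\theta_v(c)\equiv0\pmod{2\pi},\qquad k_v\in\{0,\pm2\},\quad\sum_vk_v=0,\quad k\ne0.\tag{4}$$
These finitely many conditions are semialgebraic and independent of the choice of polar axis.

The function $\exp(i\sum_vk_v\theta_v)$ is real analytic on the sphere punctured at the points $\pm p_v/|p_v|$. Along a small loop around $p_v/|p_v|$, its winding number is $\pm k_v$. So it is not constant, and $\dim\Sigma\le1$.

By Step 2, the union of the sets $\mathcal A_c$ over $c\in\Sigma$ has dimension at most one. By Lemma A.4(c), the Gram matrices of the $u(r)$ form a set of dimension at least two. Hence some $u(r)$ has its Gram matrix in $\mathcal A_c$ with $c\notin\Sigma$.

**Step 4: the contradiction.** For this $u(r)$, sum (3) around a cycle. If the signs on the cycle are not all equal, we obtain a relation (4), which is impossible. Any two edges of the 2-connected graph $\Gamma_0$ lie on a common cycle. So all signs on $\Gamma_0$ agree.

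After an orthogonal map, $u(r)$ therefore coincides with $p$ on $\Gamma_0$. The matrix $u(r)-p$ has at most two nonzero columns. It annihilates $r$, whose entries are all nonzero, so its rank is at most one. Thus
$$j=\dim u(r)(\ker p)=\dim\,(u(r)-p)(\ker p)\le1,$$
which contradicts $j=2$. □

*Proof of Theorem 4.1(c).* The planar rank $\rho$ is computable in polynomial time, for example by the pebble game of Jacobs & Hendrickson (1997). The remaining conditions depend only on the sizes of the components of $\Gamma$ and of the $m$ graphs $\Gamma-w$. □
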